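# Estimation Below the Grid Resolution in the Single-index Varying Coefficient Model

Claude

*Autonomous unpublished manuscript*

## Summary

Curves and images are usually recorded on a common grid with $M$ points per axis. In linear function-on-scalar regression, a coefficient function of smoothness $\alpha$ then has minimax error at least of order $M^{-\alpha}$, however many subjects are observed. We show that the single-index varying coefficient model can escape this barrier when each recorded value is a local average. We assume that the averaging kernels are known, and that they are Lipschitz and reproduce affine functions when the domain has dimension $d\ge2$. The covariate density is bounded below on the unit ball, the errors are sub-Gaussian, the coefficient map is an immersion with $\alpha\ge3/2$, and $M$ exceeds a constant. On a *fixed* grid, the whole coefficient function can then be estimated uniformly consistently if and only if the unknown Lipschitz index function is not a polynomial on $[-1,1]$. If its degree-$k$ polynomial approximation error has exact order $k^{-r}$ with $r>1$, the supremum-norm minimax rate for $n\ge M$ subjects is
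$$N^{-1/2}+\min\big\{M^{-\alpha},\ (NM^{2+2\nu})^{-\alpha/(2\alpha+2r+2\nu)}\big\},\qquad N=n/\log n,$$
where $\nu=0$ for curves and $\nu=d$ for $d\ge2$. One estimator attains this rate without knowing the index function, $r$, the covariate density or the error covariance. It comes with a finite-sample simultaneous confidence band whose width is at most of the same order.

**Keywords:** Functional response; Minimax rate; Partial volume effect; Single index; Super-resolution; Varying coefficient.

## 1. Introduction

Luo, Zhu and Zhu (2016) related a functional response to a covariate vector $X\in\mathbb R^p$ through the single-index varying coefficient (SIVC) model
$$Y(s)=g(X^T\beta(s))+\eta(s)+\varepsilon(s),\qquad s\in\mathscr S. \tag{1}$$
Here $\beta(s)$ is a unit vector, the unknown index function $g$ is shared by all locations, $\eta$ is individual variation, and $\varepsilon$ is measurement error. Their main theoretical question was how best to combine the data from finitely many grid points to estimate $\beta(s)$ at every $s$. For varying $\beta$, they used kernel weights and let the grid become dense. Related index models were studied by Li, Huang and Zhu (2017) and Ding et al. (2024).

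Existing optimality theory suggests that the grid must become dense. Cai and Yuan (2011) showed that the minimax error for a mean curve on a common grid contains the discretization term $M^{-\alpha}$. Berger, Hermann and Holzmann (2024) found the same term in the supremum norm, in every dimension. It is absent when each subject is measured at its own observed random locations (Cai and Yuan, 2011; Reimherr, Sriperumbudur and Kang, 2019), but registered images share one grid.

A scanner, however, does not evaluate $Y$ at a point. It averages over a voxel or against a point spread function. For linear $g$, this only replaces $\beta$ by its local averages. For nonlinear $g$, the regression function at one voxel is a mixture of ridge functions, and it depends on all the values that $\beta$ takes in that voxel. The shared index function in (1) thus raises a new question: can more subjects make up for a coarse grid?

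Several earlier ideas bear on this question. In structured illumination microscopy, a nonpolynomial response gives theoretically unlimited resolution (Gustafsson, 2005). There the experimenter imposes a spatial pattern and the object enters linearly, whereas $X$ in (1) has no spatial structure. Nonpolynomiality also characterizes universal approximation by ridge functions (Leshno et al., 1993). Gautier and Kitamura (2013) recover a density of directions from a mixture of ridge functions with a known link. Genovese et al. (2012) recover a manifold by deconvolution, Capitao-Miniconi and Gassiat (2022) treat data on a sphere with unknown noise, and Candès and Fernandez-Granda (2014) super-resolve point sources. In our problem the link is unknown and the mixing measure may be singular. Moreover, its support does not suffice, because we must also find which direction belongs to which location.

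This paper answers the question under the assumptions of Section 2.1, and makes three contributions. **(i)** A fixed finite grid identifies $\beta$ and $g$ exactly when $g$ is not a polynomial. **(ii)** For index functions of exact finite regularity, we find the minimax rate jointly in $n$ and $M$, including its logarithm. It has a third regime beyond the two classical ones, in which the error falls below $M^{-\alpha}$ by a power of $n$. **(iii)** We construct an estimator and a confidence band that adapt to $g$, so an unknown index function costs only a constant factor.

Section 2 gives the model and the procedure. Section 3 states the theorems, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Methods

### 2.1 Single-index Varying Coefficient Model with Local Averaging

Let $\mathscr S=[0,1]^d$ and $p\ge d+1$. Let $\mathbb S$ be the unit sphere of $\mathbb R^p$, with uniform probability measure $\sigma$. The grid points $s_m$, $m\le M^d$, form the set $\{0,1/(M-1),\dots,1\}^d$, and $I_m$ is the cell of points of $\mathscr S$ nearest to $s_m$. For $n$ independent and identically distributed subjects, we observe $X_i$ and
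$$Y_{im}=f_m(X_i)+\varepsilon^*_{im},\qquad f_m(x)=\int_{\mathscr S}K_m(s)\,g(x^T\beta(s))\,ds. \tag{2}$$
The error $\varepsilon^*_{im}=\int K_m\eta_i+\varepsilon_{im}$ collects both noise terms of (1).

Let $Z$ be uniform on the unit ball of $\mathbb R^p$, and write $\langle f,f'\rangle=E\{f(Z)f'(Z)\}$, with norm $\|\cdot\|$. Let $U_0,U_1,\dots$ be the orthonormal polynomials for the law of $Z_1$. They are the Gegenbauer polynomials of index $p/2$. On $[-1,1]$, write
$$g=\sum_{k\ge0}a_kU_k,\qquad E_k(g)=\Big(\sum_{l>k}a_l^2\Big)^{1/2}.$$
Thus $E_k(g)$ is the distance from $g$ to the polynomials of degree at most $k$.

Fix $\alpha\ge3/2$ and a constant $L$ that is sufficiently large in terms of $p,d,\alpha$. Increasing $L$ only weakens the following assumptions.

**(C1)** The $K_m$ are known probability densities on $\mathscr S$, and
$$L^{-1}M^d\,\mathbf 1(s\in I_m)\le K_m(s)\le LM^d\,\mathbf 1(|s-s_m|\le L/M).$$
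If $d\ge2$, each $K_m$ is $LM^{d+1}$-Lipschitz, and there are numbers $|\pi_m|\le L$ such that $\sum_m\pi_m\ell(s_m)K_m=M^d\ell$ on $\mathscr S$ for every affine $\ell$.

**(C2)** $\beta$ belongs to the class $\mathcal B$ of maps $\mathscr S\to\mathbb S$ with Hölder norm $\|\beta\|_{C^\alpha}\le L$, with $\beta_1\ge1/L$, and with $|\nabla\beta(s)z|\ge|z|/L$ for all $s$ and $z\in\mathbb R^d$.

**(C3)** $P(X\in A)\ge L^{-1}P(Z\in A)$ for all Borel sets $A$. Whenever $|X_i|\le1$, $E\{\exp(t\varepsilon_{im}^*)\mid X_i\}\le\exp(Lt^2/2)$ for all real $t$.

**(C4)** On $[-1,1]$, $g$ is bounded by $L$ and $L$-Lipschitz, and $E_0(g)\ge1/L$.

For curves, (C1) allows plain averages over the cells. In every dimension it allows normalized tensor-product hat functions. The dependence among the errors of one subject is unrestricted and may vary with $X_i$.

### 2.2 Estimation Procedure

Let $\mathcal P_l$ be the space of restrictions to $\mathbb S$ of homogeneous polynomials of degree $l$. Its dimension is $D_l=\binom{l+p-1}{p-1}$, and it contains every polynomial of degree at most $l$ with the parity of $l$. For $Q\in\mathcal P_l$, define
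$$\Psi_{l,Q}(x)=D_l\int Q(v)U_l(x^Tv)\,d\sigma(v),\qquad F_m(Q;\beta)=\int K_m(s)Q(\beta(s))\,ds.$$
Appendix A shows that
$$\langle f_m,\Psi_{l,Q}\rangle=a_lF_m(Q;\beta),\qquad \langle\Psi_{l,Q},\Psi_{l',Q}\rangle=\mathbf 1(l=l')\,D_l\int Q^2d\sigma. \tag{3}$$
So the unknown $g$ enters only through a scalar, which is the same for all $m$ and $Q$.

We use test polynomials concentrated near one direction. Let $J_k$ be the Jackson kernel
$$J_k(\cos\theta)\propto\{\sin(j\theta/2)/\sin(\theta/2)\}^{4p},\qquad j=\lfloor k/(2p)\rfloor+1,$$
normalized by $\int J_k(u^Tv)\,d\sigma(v)=1$. It is a polynomial of degree at most $k$. For $v\in\mathbb S$ and $1\le i\le p$, put
$$Q_{k,v}(u)=k^{1-p}\{J_k(v^Tu)+(-1)^kJ_k(-v^Tu)\},\qquad P_{k,i}(u)=D_k^{-1/2}u_1^{k-1}u_i.$$
Let $\mathcal Q_k$ consist of the $P_{k,i}$ and the $Q_{k,v}$ with $v$ in a geodesic $1/(2k)$-net of size $O(k^{p-1})$. These polynomials belong to $\mathcal P_l$ for every $l$ in the block
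$$\Lambda_k=\{l:\ k\le l\le2k,\ l\equiv k \bmod 2\}.$$
Split the subjects into two halves. Put $N=n/\log n$ and $\tau=C_2N^{-1/2}$. The constants $C_1$ and $C_2$ are fixed in Lemma 1.

**Step I. Estimating linear functionals.** We avoid estimating the covariate density by using balancing weights, as in Zubizarreta (2015) and Hirshberg and Wager (2021). Given a function $\Psi$ and a half sample, take the vector $\gamma$ of smallest Euclidean norm such that $\gamma_i=0$ when $|X_i|>1$,
$$\sum_i\gamma_i^2\le\frac{C_1}n,\qquad \sup_{h,u}\Big|\sum_i\gamma_ih(X_i^Tu)-E\{h(Z^Tu)\Psi(Z)\}\Big|\le C_1N^{-1/2}. \tag{4}$$
The supremum is over $u\in\mathbb S$ and 1-Lipschitz functions $h$ bounded by one. Set $\gamma=0$ if there is no such vector. Estimate $\langle f_m,\Psi\rangle$ by $\sum_i\gamma_iY_{im}$.

**Step II. Learning a filter for the index function.** For $1\le k\le n$, each $m$ and each $Q\in\mathcal Q_k$, use the first half to estimate the vector $(\langle f_m,\Psi_{l,Q}\rangle)_{l\in\Lambda_k}$. Let $w_k$ be the longest of these vectors over $(m,Q)$, scaled to unit length. If all of them vanish, let $w_k$ be any unit vector.

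**Step III. Estimating the varying coefficient.** Use the second half to compute the estimate $\hat F_{k,m}(Q)$ of $\langle f_m,\sum_{l\in\Lambda_k}w_{k,l}\Psi_{l,Q}\rangle$. Define
$$\mathcal C=\Big\{\tilde\beta\in\mathcal B:\ \max_{k\le n}\ \min_{t\in\mathbb R}\ \max_{m,\ Q\in\mathcal Q_k}|\hat F_{k,m}(Q)-tF_m(Q;\tilde\beta)|\le\tau\Big\}.$$
Let $\hat\beta$ be a measurable selection from this compact set, or a fixed element of $\mathcal B$ if it is empty.

### 2.3 Simultaneous Confidence Bands

The band for the $j$th coefficient is
$$\Big[\inf_{\tilde\beta\in\mathcal C}\tilde\beta_j(s),\ \sup_{\tilde\beta\in\mathcal C}\tilde\beta_j(s)\Big],\qquad s\in\mathscr S.$$
If $\beta\in\mathcal C$, the bands cover all coefficients at all locations. Their width is at most $\operatorname{diam}\mathcal C$, the diameter in the supremum norm. The estimator and the bands use only the data, the kernels, $\alpha$ and $L$.

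## 3. Theoretical Results

Throughout, $c$, $C$ and $M_0$ are positive constants that depend only on $p,d,\alpha,L$. In Theorem 2, $c$ and $C$ may also depend on $r$. Define
$$\mathcal R(g)=\inf_{\check\beta}\ \sup\ E\|\check\beta-\beta\|_\infty.$$
The supremum is over $\beta\in\mathcal B$ and all laws of covariates and errors that satisfy (C3). The infimum is over all estimators, *including those that know $g$*.

### 3.1 Resolution for an Arbitrary Index Function

**Theorem 1.** *Assume (C1)–(C4) and $M_0\le M\le n$. Then $P(\beta\in\mathcal C)\ge1-1/n$, and the following hold.*

*(i) If $k\ge1$ and $|a_k|\ge k^{\alpha+2p}N^{-1/2}$, then $\operatorname{diam}\mathcal C\le Ck^{-\alpha}$ with probability at least $1-1/n$, and $E\|\hat\beta-\beta\|_\infty\le Ck^{-\alpha}$.*

*(ii) If $k\ge1$ and $E_k(g)^2\le(nM^d)^{-1}$, then $\mathcal R(g)\ge c(Mk)^{-\alpha}$.*

*(iii) Suppose that $g$ is not a polynomial on $[-1,1]$. Then the functions $f_m$ on the unit ball determine $\beta$ and $g|_{[-1,1]}$ among all pairs satisfying (C2) and (C4). For fixed $M$, $\hat\beta$ is consistent uniformly over $\mathcal B$. If instead $g$ is a polynomial of degree $k$ on $[-1,1]$, two elements of $\mathcal B$ at distance at least $c(Mk)^{-\alpha}$ give the same functions $f_m$ on the ball.*

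On a fixed grid, the resolution is therefore governed by the highest polynomial degree of $g$ that the sample can detect. A linear $g$ gives back the barrier $M^{-\alpha}$.

Averaging is as necessary as nonlinearity. With point evaluation, a change of $\beta$ between grid points is invisible, so the risk is at least $cM^{-\alpha}$ for every $g$ and $n$. For nonpolynomial $g$ and large $n$, blurred measurements thus give a smaller minimax error than sharp ones.

### 3.2 Minimax Rates

Put $\nu=0$ if $d=1$, and $\nu=d$ if $d\ge2$.

**Theorem 2.** *Assume (C1)–(C4) and $M_0\le M\le n$. Suppose that, for some $r>1$,*
$$L^{-1}k^{-r}\le E_k(g)\le Lk^{-r}\qquad\text{for all }k\ge1. \tag{5}$$
*Let*
$$\rho_{n,M}=N^{-1/2}+\min\big\{M^{-\alpha},\ (NM^{2+2\nu})^{-\alpha/(2\alpha+2r+2\nu)}\big\}.$$

*(i) With probability at least $1-1/n$, $\operatorname{diam}\mathcal C\le C\rho_{n,M}$. Moreover, $E\|\hat\beta-\beta\|_\infty\le C\rho_{n,M}$.*

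*(ii) $\mathcal R(g)\ge c\rho_{n,M}$.*

The rate has three regimes.

| Sample size | Minimax rate | Effect of more subjects |
|---|---|---|
| $N\le M^{2\alpha}$ | $N^{-1/2}$ | They average out noise. |
| $M^{2\alpha}\le N\le M^{2\alpha+2r-2}$ | $M^{-\alpha}$ | They do not improve the rate. |
| $N\ge M^{2\alpha+2r-2}$ | $(NM^{2+2\nu})^{-\alpha/(2\alpha+2r+2\nu)}$ | They resolve $\beta$ inside the cells. |

The lower bound holds for each individual $g$ satisfying (5). In the last two regimes, it already holds with uniform covariates and independent standard normal errors. In the first regime, our lower bound uses Gaussian individual variation whose covariance depends on $X$, as (C3) permits.

A smoother index function makes the problem harder, since it lengthens the plateau. The start of the third regime does not depend on $d$ or $p$.

The difference between curves and images has a geometric cause. On a curve, moving $\beta$ along its own range changes the distribution of directions. When $d\ge2$, a volume-preserving twist of $\mathscr S$ leaves that distribution unchanged and is seen only through the slopes of the $K_m$. If the $K_m$ are uniform on disjoint cells, a twist inside one cell is invisible and the barrier $M^{-\alpha}$ returns. Some additional condition in (C1) for $d\ge2$ is therefore unavoidable.

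## 4. Examples

**Splines.** Let $g$ be a nonpolynomial spline of degree $q\ge1$ with finitely many simple knots $\cos\theta_j\in(-1,1)$. Rodrigues' formula, $q+1$ integrations by parts and Darboux's asymptotic formula give
$$a_k=k^{-q-1}\Big\{\sum_jc_j\cos(k\theta_j+\phi_j)+o(1)\Big\},$$
with the $c_j$ not all zero. Hence (5) holds with $r=q+1/2$ for a suitable $L$. For a piecewise linear $g$, $\alpha=2$ and $d=1$, the third regime starts at $N=M^5$ and has rate $(NM^2)^{-2/7}$.

**An entire function.** Luo et al. (2016) simulate from $g(t)=\sin 2t+2\cos(2+t)$. By Rodrigues' formula, $a_k$ is a factor of order $(2^kk!)^{-1}$ times the average of $g^{(k)}$ under the weight $(1-t^2)^{k+(p-1)/2}$. Thus $|a_k|\le C/k!$, with a matching lower bound for large odd $k$. Applying Theorem 1(i) and (ii) with $k\asymp\log n/\log\log n$ gives, for fixed $M\ge M_0$,
$$\mathcal R(g)\asymp(\log\log n/\log n)^{\alpha}.$$

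## 5. Conclusion

For the SIVC model with locally averaged measurements, the grid need not limit the resolution of the coefficient function. Under (C1)–(C4), it does so exactly for polynomial index functions. Theorem 2 gives the rate at which subjects can replace grid points.

The gain requires many subjects relative to the grid. The data of Luo et al. (2016), with $n=213$ and $M=83$, lie in the first regime. Step III is a nonconvex search, and we make no claim about its computational cost. We have not treated discrete covariates, unknown kernels, coefficient maps that fail to be immersions, or the optimal rate for $g$.

## Appendix: Proofs

### A. Preliminaries

The constant $M_0$ is chosen last, and no other constant depends on it. For $\beta\in\mathcal B$, $M\ge M_0$ and $|s-s_0|\le C/M$,
$$|\beta(s)-\beta(s_0)-\nabla\beta(s_0)(s-s_0)|\le C|s-s_0|^{3/2},\qquad|\beta(s)-\beta(s_0)|\ge\frac{|s-s_0|}{2L}. \tag{6}$$
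We use the interpolation inequality on $\mathscr S$,
$$\|\nabla\psi\|_\infty\le C\|\psi\|_\infty^{1-1/\alpha}\|\psi\|_{C^\alpha}^{1/\alpha}. \tag{7}$$
The formula for $J_k$ gives the standard bounds
$$0\le J_k(u^Tv)\le Ck^{p-1}(1+k|u-v|)^{-4p},\qquad J_k(u^Tv)\ge ck^{p-1}\ \text{ if }|u-v|\le c/k. \tag{8}$$

We need two classical facts about ridge polynomials (Petrushev, 1998). First, for $u,v\in\mathbb S$,
$$E\{U_k(Z^Tu)U_l(Z^Tv)\}=\mathbf 1(k=l)\,U_l(u^Tv)/U_l(1). \tag{9}$$
Second, $D_lU_l(u^Tv)/U_l(1)$ is the reproducing kernel of $\mathcal P_l$ in $L^2(\sigma)$.

Together they give the second identity in (3) and $E\{g(Z^Tu)\Psi_{l,Q}(Z)\}=a_lQ(u)$. Setting $u=\beta(s)$ and integrating against $K_m$ gives the first identity. By (8), $\int Q^2d\sigma\le Ck^{1-p}$ for $Q\in\mathcal Q_k$. Hence every $\Psi$ used in Steps II and III has $\|\Psi\|\le C$.

### B. The Stochastic Error

**Lemma 1.** *For suitable $C_1$ and $C_2$, there is an event $\mathcal E$ of probability at least $1-1/n$ on which every estimate of a functional $\langle f_m,\Psi\rangle$ in Steps II and III has error at most $\tau$.*

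*Proof.* Fix $\Psi$ with $\|\Psi\|\le C$, a half sample of size $n'$, and a constant $A$. Let $\varrho\le L$ be the density of the law of $Z$ with respect to that of $X$, taken to vanish outside the ball. Put
$$V_i=\varrho(X_i)\Psi(X_i),\qquad V_i'=V_i\mathbf 1(|V_i|\le N^{1/2}),\qquad\gamma_i=V_i'/n'.$$
Then $EV_i^2\le C$, $E|V_i-V_i'|\le CN^{-1/2}$ and $EV_i'^4\le CN$. Bernstein's inequality gives $\sum\gamma_i^2\le C/n$. For each fixed function $H$ bounded by one, it also gives
$$\Big|\sum_i\gamma_iH(X_i)-\langle H,\Psi\rangle\Big|\le CN^{-1/2}.$$
Each bound fails with probability at most $n^{-A}$, with $C$ depending on $A$.

Apply this to $H=1$ and to $H(x)=\mathbf 1(x^Tu'\ge t')$, where $u'$ and $t'$ range over $1/n$-nets of $\mathbb S$ and $[-1,1]$. On the ball, each function $h(x^Tu)$ in (4) is uniformly within $C/n$ of a combination of these functions whose coefficients have absolute sum at most 3. Also $\sum|\gamma_i|\le C$ and $E|\Psi(Z)|\le C$. Thus (4) is feasible for large $C_1$, except with probability $Cn^{p-A}$.

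Since $f_m/L$ is an average of functions allowed in (4), the selected weights then have bias at most $LC_1N^{-1/2}$. They depend only on $\Psi$ and the covariates. By (C3), $|\sum\gamma_i\varepsilon^*_{im}|\le CN^{-1/2}$ for these weights, except with probability $n^{-A}$. Only polynomially many functionals are estimated. A union bound with $A$ large completes the proof, where for Step III we condition on the first half. ∎

For $\tilde\beta\in\mathcal B$, write $b=\beta-\tilde\beta$, $\Delta=\|b\|_\infty$, and
$$\delta_k=\min_{t\in\mathbb R}\ \max_m\ \sup_Q|F_m(Q;\beta)-tF_m(Q;\tilde\beta)|.$$
Here $Q$ ranges over the $P_{k,i}$ and *all* $Q_{k,v}$ with $v\in\mathbb S$. The minimum is attained because $F_m(P_{k,1};\tilde\beta)>0$. Also put
$$A_k^2=\sum_{l\in\Lambda_k}a_l^2,\qquad\Gamma_k=\max_{m,\ Q\in\mathcal Q_k}|F_m(Q;\beta)|.$$

**Lemma 2.** *We have $\Gamma_k\ge D_k^{-1/2}L^{-k}$, and $\Gamma_k\ge c(M/k)^d$ for $k\ge M$. On $\mathcal E$, $\beta\in\mathcal C$. On the same event, for every $\tilde\beta\in\mathcal C$ and $k\le n$,*
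$$A_k\Gamma_k\ge5k^{1/2}\tau\quad\Longrightarrow\quad\delta_k\le8\tau/A_k. \tag{10}$$

*Proof.* By Bernstein's inequality for trigonometric polynomials on great circles, the supremum on $\mathbb S$ of a polynomial of degree at most $k$ is at most twice its maximum on the net, in absolute value. This applies to $v\mapsto F_m(Q_{k,v};\beta)-tF_m(Q_{k,v};\tilde\beta)$ for every $t$.

The first bound on $\Gamma_k$ comes from $P_{k,1}$. For the second, take $v=\beta(s_m)$. By (C1) and (8), $F_m(Q_{k,v};\beta)\ge c(M/k)^d-Ck^{-4p}$, and the last term is negligible for $M\ge M_0$.

Let $a=(a_l)_{l\in\Lambda_k}$ and $\bar a=w_k^Ta$. By (3), $\hat F_{k,m}(Q)$ estimates $\bar aF_m(Q;\beta)$. On $\mathcal E$ we therefore have $\beta\in\mathcal C$, and $\delta_k\le4\tau/|\bar a|$ for $\tilde\beta\in\mathcal C$.

Each vector in Step II equals $F_m(Q;\beta)a$ plus an error of norm at most $k^{1/2}\tau$. Under the hypothesis of (10), the longest has norm at least $4k^{1/2}\tau$, so its signal part has norm at least $3k^{1/2}\tau$. The sine of its angle with the line through $a$ is thus at most $1/3$. Hence $|\bar a|\ge A_k/2$. ∎

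**Lemma 3.** *There is $1\le k_0\le C$ with $|a_{k_0}|\ge c$, and $\Delta\le C(\delta_{k_0}+M^{-\alpha})$ for all $\tilde\beta\in\mathcal B$. Consequently, for a constant $C_3\ge C$, on $\mathcal E$ every $\tilde\beta\in\mathcal C$ satisfies*
$$\Delta\le C_3(N^{-1/2}+M^{-\alpha}). \tag{11}$$

*Proof.* Jackson's theorem gives $E_k(g)\le C/k$. Since $E_0(g)\ge1/L$, such a $k_0$ exists. Let $t$ attain $\delta_{k_0}$, and put
$$\psi=\beta_1^{k_0-1}\beta-t\tilde\beta_1^{k_0-1}\tilde\beta.$$
Then $|\int K_m\psi|\le C\delta_{k_0}$ for all $m$. Since $\Delta\le2$, we may assume that $\delta_{k_0}$ is below a small constant. The first coordinate then gives $c\le t\le C$, so $\|\psi\|_{C^\alpha}\le C$. By (C1) and (7),
$$\|\psi\|_\infty\le C\delta_{k_0}+CM^{-1}\|\psi\|_\infty^{1-1/\alpha},$$
which yields $\|\psi\|_\infty\le C(\delta_{k_0}+M^{-\alpha})$. Normalizing the two terms of $\psi$ gives $|b|\le2L^{k_0-1}|\psi|$. Finally, (10) applies to $k_0$ because $n\ge M_0$. ∎

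### C. Stability Below the Grid Resolution

This section is deterministic. It shows that the $\delta_k$ control $\Delta$, although each allows a free scalar.

Fix a constant $C_0$ large enough for the constructions below. Let $s_0\in\mathscr S$, $u_0=\beta(s_0)$ and $\mu\ge M$.

- A *$\mu$-bump at $s_0$* is a $C^2$ function $\varphi$ on $\mathbb R^p$ that vanishes for $|u-u_0|>C_0/\mu$ and has $\|\nabla^j\varphi\|_\infty\le C_0\mu^j$ for $j\le2$.
- A *weight of height $H\le C_0M^d$ at $s_0$* is a function $W=\sum t_mK_m$ with $\sum|t_m|\le C_0$ that vanishes for $|s-s_0|>C_0/M$ and satisfies $|W(s)|\le H(1+\mu|s-s_0|)$.

**Lemma 4.** *There is a constant $R_0$ with the following property. If $M\le\mu\le1/\Delta$ and $R=k/\mu\ge R_0$, then every such $\varphi$ and $W$ satisfy*
$$\Big|\int W\{\varphi(\beta)-\varphi(\tilde\beta)\}\Big|\le CR^{p-1}\delta_k+CH\mu^{1-d}\Delta/R.$$

*Proof.* Let $t$ attain $\delta_k$. Write $(J\varphi)(u)=\int\varphi(v)J_k(v^Tu)\,d\sigma(v)$ and
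$$\varphi^*(u)=k^{p-1}\int\varphi(v)Q_{k,v}(u)\,d\sigma(v)=J\varphi(u)+(-1)^kJ\varphi(-u).$$
Since $k^{p-1}\int|\varphi|\,d\sigma\le CR^{p-1}$,
$$\Big|\int W\{\varphi^*(\beta)-t\varphi^*(\tilde\beta)\}\Big|\le CR^{p-1}\delta_k. \tag{12}$$

*The remainder.* Put $\psi=\varphi-\varphi^*$, and let $\nabla_{\mathbb S}$ be the tangential gradient. We claim that, for $u\in\mathbb S$ with $|u-u_0|\le1$,
$$|\psi(u)|+\mu^{-1}|\nabla_{\mathbb S}\psi(u)|\le CR^{-1}(1+\mu|u-u_0|)^{-d-2}. \tag{13}$$
By (8), $J_k$ has first moment at most $C/k$, so $|\varphi-J\varphi|\le C/R$ everywhere. If $|u-u_0|\ge2C_0/\mu$, then $\varphi(u)=0$, and the tail bound in (8) gives $|J\varphi(u)|\le C(k|u-u_0|)^{-d-2}$. Since $|u+u_0|\ge1$, the same tail bound gives $|J\varphi(-u)|\le Ck^{-d-2}$. This proves the bound on $\psi$.

The rotation fields $\Omega=u_i\partial_j-u_j\partial_i$ commute with $J$ and with $u\mapsto-u$. Each $\mu^{-1}\Omega\varphi$ is bounded by $C$, is $C\mu$-Lipschitz, and vanishes outside the support of $\varphi$. The same argument applied to these functions bounds the gradient, proving (13).

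For $s$ in the support of $W$, apply (13) along the arc from $\beta(s)$ to $\tilde\beta(s)$. By (6) and $\mu\Delta\le1$,
$$|\psi(\beta(s))-t\psi(\tilde\beta(s))|\le CR^{-1}(\mu\Delta+|1-t|)(1+\mu|s-s_0|)^{-d-2}.$$
Integrating against $|W|$ and adding (12) gives
$$\Big|\int W\{\varphi(\beta)-t\varphi(\tilde\beta)\}\Big|\le CR^{p-1}\delta_k+CH\mu^{-d}R^{-1}(\mu\Delta+|1-t|). \tag{14}$$

*The free scalar.* Fix any $m$ and a smooth lattice partition of unity on $\mathbb R^p$ with mesh $1/\mu$. Keep the members whose support meets the image of $\operatorname{supp}K_m$ under $\beta$ or $\tilde\beta$. There are at most $C(\mu/M)^d$ of them. Each is a $\mu$-bump at some point of $\operatorname{supp}K_m$, and they sum to one on both images. Summing (14) over them, with $W=K_m$ and $H=LM^d$, gives
$$|1-t|\le C(\mu/M)^dR^{p-1}\delta_k+CR^{-1}(\mu\Delta+|1-t|).$$
For large $R_0$, it follows that
$$|1-t|\le C(\mu/M)^dR^{p-1}\delta_k+C\mu\Delta/R. \tag{15}$$
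Finally, $|\int W\varphi(\tilde\beta)|\le CH\mu^{-d}$ by (6). Replacing $t$ by one on the left of (14) therefore costs at most $CH\mu^{-d}|1-t|$. Now use (15) and $H\le C_0M^d$. ∎

**Lemma 5.** *There are constants $B$ and $R_1\ge1$ with the following property. Suppose that $0<\Delta\le2C_3M^{-\alpha}$, and put $\lambda=B\Delta^{-1/\alpha}$. Then $\lambda\ge M$. Put $\lambda_j=2^{-j}\lambda$, and define $j_*$ by $M\le\lambda_{j_*}<2M$. For any integers $k_j\ge R_1(1+j)^2\lambda_j$,*
$$M^{1+\nu}\lambda^{-\nu}\Delta\le C\sum_{j=0}^{j_*}(k_j/\lambda_j)^{p-1}\delta_{k_j}. \tag{16}$$

*Proof.* The constants $c,C$ in this proof do not depend on $B$. A large $B$ makes $\lambda/M$ as large as needed. A large $M_0$ then makes $\lambda\Delta=B\Delta^{1-1/\alpha}$ as small as needed. By (7),
$$|b(s)-b(s')|\le C\Delta\lambda|s-s'|/B. \tag{17}$$
With $\beta_\theta=\beta-\theta b$, we have
$$\int W\{\varphi(\beta)-\varphi(\tilde\beta)\}=\int_0^1\!\!\int W(s)\,\nabla\varphi(\beta_\theta(s))^Tb(s)\,ds\,d\theta. \tag{18}$$
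Let $\zeta$ be a fixed smooth, compactly supported function on $\mathbb R^p$ that equals one on a sufficiently large ball.

*Case $d=1$.* Choose $s_0\in I_m$ with $|b(s_0)|=\Delta$. Let $e$ be the unit vector bisecting the smaller angle between $b(s_0)$ and the tangent line of $\beta$ at $s_0$. Then $e^Tb(s_0)\ge\Delta/\sqrt2$ and $|e^T\beta'(s_0)|\ge1/(\sqrt2L)$. By (6), on $\operatorname{supp}K_m$,
$$c|s-s_0|-\Delta\le|e^T(\beta_\theta(s)-u_0)|\le C|s-s_0|+\Delta. \tag{19}$$

Let $\Theta$ be smooth and nondecreasing, equal to zero on $(-\infty,-1]$ and to one on $[1,\infty)$, with $\Theta'\ge c$ on $[-1/2,1/2]$. Put $\Theta_j(u)=\Theta(\lambda_je^T(u-u_0))$ for $j\le j_*$, and $\Theta_{j_*+1}=0$.

Apply (18) to $K_m$ and $\Theta_0$. By (19), the integrand vanishes unless $|s-s_0|\le C/\lambda$. There $e^Tb\ge\Delta/2$ by (17), so the integrand is nonnegative. It is at least $cM\lambda\Delta$ on $I_m\cap\{|s-s_0|\le c/\lambda\}$. Hence
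$$\int K_m\{\Theta_0(\beta)-\Theta_0(\tilde\beta)\}\ge cM\Delta.$$

Now write $\Theta_0=\sum_{j\le j_*}(\Theta_j-\Theta_{j+1})$. On both images of $\operatorname{supp}K_m$, the $j$th term vanishes unless $|u-u_0|\le C/\lambda_j$. This follows from (19) for $j<j_*$, and from $\lambda_{j_*}<2M$ for $j=j_*$. Multiplying the term by $\zeta(\lambda_j(u-u_0))$ therefore leaves the integrals unchanged and produces a $\lambda_j$-bump. Lemma 4 gives
$$cM\Delta\le C\sum_j(k_j/\lambda_j)^{p-1}\delta_{k_j}+CM\Delta R_1^{-1}\sum_j(1+j)^{-2}.$$
For large $R_1$, the last term is absorbed, proving (16).

*Case $d\ge2$.* By (17), we can choose $s_0$ at distance at least $1/\lambda$ from the boundary of $\mathscr S$ with $|b(s_0)|\ge\Delta/2$. Put $G=\nabla\beta(s_0)$, and write $b(s_0)=Gz+y$ with $G^Ty=0$. Either $|z|\ge c\Delta$ or $|y|\ge c\Delta$. Let $\chi$ be a smooth probability density supported in the unit ball of $\mathbb R^d$, and put $x=x(u)=\lambda(G^TG)^{-1}G^T(u-u_0)$.

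If $|z|\ge c\Delta$, take $e=z/|z|$ and
$$\varphi(u)=\chi(x)\,\zeta(\lambda(u-u_0)).$$
Otherwise, let $e$ be the first coordinate vector of $\mathbb R^d$ and take
$$\varphi(u)=x_1\chi(x)\,\frac{\lambda y^T(u-u_0)}{|y|}\,\zeta(\lambda(u-u_0)).$$
In both cases $\varphi$ is a $\lambda$-bump. Put $\ell(s)=Me^T(s-s_0)$ and
$$W=\sum_{|s_m-s_0|\le(L+1)/M}\pi_m\ell(s_m)K_m.$$
By (C1), $W=M^d\ell$ for $|s-s_0|\le1/M$, and $|W|\le CM^d$ everywhere. So $W$ is a weight of height $CM^{d+1}/\lambda$.

By (6), the integrand in (18) vanishes unless $|s-s_0|\le C/\lambda\le1/M$. Replace $\beta_\theta(s)$ by $u_0+G(s-s_0)$, and $b(s)$ by $b(s_0)$. By (6) and (17), this changes (18) by at most
$$CM^{d+1}\lambda^{-d}\Delta\,(\lambda\Delta+\lambda^{-1/2}+B^{-1}).$$
On the tangent plane, $x=\lambda(s-s_0)$, $y^T(u-u_0)=0$, and $\zeta$ has no effect. The new integral is therefore $M^{d+1}\lambda^{-d}$ times
$$\int(e^Tx)\,z^T\nabla\chi(x)\,dx=-|z|\qquad\text{or}\qquad|y|\int x_1^2\chi(x)\,dx,$$
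respectively. For large $B$ and $M_0$, (18) thus has absolute value at least $cM^{d+1}\lambda^{-d}\Delta$. Lemma 4 bounds it by the $j=0$ term on the right of (16) plus $CM^{d+1}\lambda^{-d}\Delta/R_1$. The last term is again absorbed. ∎

### D. Upper Bounds and Identification

Work on $\mathcal E$, and take $\tilde\beta\in\mathcal C$ with $\Delta>0$. Coverage follows from Lemma 2. It remains to bound $\Delta$. The complement of $\mathcal E$ adds at most $2/n$ to the risk, which is smaller in order than each claimed bound.

*Proof of Theorem 1(i).* Since $|a_k|\le L$, the hypothesis gives $N^{-1/2}\le Lk^{-\alpha-2p}$, and hence $k\le n$. If $k\le M$, (11) suffices.

Let $k>M$. Then $N^{-1/2}\le M^{-\alpha}$, so Lemma 5 applies. Also
$$A_k\Gamma_k\ge ck^{\alpha+2p-d}N^{-1/2}\ge5k^{1/2}\tau,$$
so (10) gives $\delta_k\le Ck^{-\alpha-2p}$. If $\lambda\ge k/(3R_1)$, then $\Delta=(B/\lambda)^\alpha\le Ck^{-\alpha}$. Otherwise we may take every $k_j=k$ in (16), since $(1+j)^22^{-j}\le3$. This gives $\Delta\le Ck^{\nu+p-1}\delta_k\le Ck^{-\alpha}$. ∎

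*Proof of Theorem 1(iii) for nonpolynomial $g$.* Infinitely many $a_k$ are nonzero, and each satisfies the hypothesis of (i) for large $n$. This proves consistency.

Suppose that $(\tilde g,\tilde\beta)$ gives the same $f_m$ on the ball. By (3), $a_kF_m(Q;\beta)=\tilde a_kF_m(Q;\tilde\beta)$, so $\delta_k=0$ whenever $a_k\ne0$. Lemma 3 gives $\Delta\le C_3M^{-\alpha}$. If $\Delta>0$, taking all $k_j$ equal to one large such $k$ contradicts (16). Thus $\tilde\beta=\beta$. Taking $Q(u)=u_1^k$ in (3) now gives $\tilde a_k=a_k$ for all $k\ge0$. ∎

*Proof of Theorem 2(i).* Define $\omega$ by
$$\omega^{\alpha+r+\nu}=M^{1+\nu}N^{1/2}, \tag{20}$$
so that $\rho_{n,M}=N^{-1/2}+\max(M,\omega)^{-\alpha}$. If $\omega\le M$, (11) suffices.

Let $\omega>M$. Then $\omega^{\alpha+r-1}\le N^{1/2}$. This gives $\omega\le n$ and $N^{-1/2}\le M^{-\alpha}$, so Lemma 5 applies. We show that $\lambda>\kappa\omega$ for a small constant $\kappa$, which gives $\Delta\le C\omega^{-\alpha}$.

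For each integer $k\ge1$, (5) gives $\sum_{k<l\le Ck}a_l^2\ge ck^{-2r}$. A bounded number of blocks starting in this range cover it. We can therefore choose
$$R_1(1+j)^2\lambda_j\le k_j\le C(1+j)^2\lambda_j\qquad\text{with}\qquad A_{k_j}\ge ck_j^{-r}.$$
Suppose that $\lambda\le\kappa\omega$. Then $M\le k_j\le C\kappa\omega\le n$. By Lemma 2 and (20),
$$\frac{A_{k_j}\Gamma_{k_j}}{k_j^{1/2}\tau}\ge c\Big(\frac{\omega}{k_j}\Big)^{r+d+1/2}\big\{\omega^{\alpha+\nu-d-1/2}M^{d-1-\nu}\big\}.$$
The factor in braces is $\omega^{\alpha-3/2}$ if $d=1$, and $\omega^{\alpha-1/2}/M$ if $d\ge2$. Both are at least one, since $\alpha\ge3/2$. For small $\kappa$, (10) therefore gives $\delta_{k_j}\le Ck_j^rN^{-1/2}$. By (16),
$$M^{1+\nu}\lambda^{-\nu-\alpha}\le C\lambda^rN^{-1/2}\sum_j(1+j)^{2(p-1+r)}2^{-jr}\le C\lambda^rN^{-1/2}.$$
By (20), this says that $\omega\le C\lambda$, with $C$ independent of $\kappa$. For small $\kappa$, this is a contradiction. ∎

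### E. Lower Bounds

Take $X$ uniform on the ball. Unless stated otherwise, the errors are independent standard normal variables, independent of $X$. The Kullback–Leibler divergence between two models is then $(n/2)\sum_m\|f_m-\tilde f_m\|^2$.

We use two standard bounds (Tsybakov, 2009, Theorems 2.2 and 2.5). If two hypotheses at distance $\delta$ have bounded divergence, the minimax risk is at least $c\delta$. The same holds for $n_*+1\ge3$ hypotheses that are pairwise $\delta$ apart, if each has divergence at most $(\log n_*)/10$ from the first.

**The perturbations.** Define $\Phi:\mathbb R^d\to\mathbb S$ by
$$\Phi_1(s)=\prod_{i\le d}\cos s_{(i)},\qquad\Phi_{j+1}(s)=\sin s_{(j)}\prod_{i>j}\cos s_{(i)}\quad(1\le j\le d),$$
where $s_{(i)}$ is the $i$th coordinate of $s$. The remaining coordinates of $\Phi$ are zero. On $\mathscr S$, $\Phi$ is a smooth embedding with $\Phi_1\ge\cos^d1$.

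Take disjoint balls in $\mathscr S$ with radius $h$ and centers $t_i$. Let $\chi$ be smooth, radial, supported in the open unit ball, and equal to one on the ball of radius $1/2$. For $|\xi|_\infty\le1$, let $T_\xi$ be the identity outside the balls. On the $i$th ball, put
$$T_\xi(s)=\begin{cases}s+c_0\xi_ih^\alpha\chi((s-t_i)/h),&d=1,\\ t_i+\operatorname{Rot}\{c_0\xi_ih^{\alpha-1}\chi((s-t_i)/h)\}(s-t_i),&d\ge2.\end{cases}$$
Here $\operatorname{Rot}\{\theta\}$ rotates the first two coordinates through the angle $\theta$, and $c_0$ is a small constant.

The map $T_\xi$ sends each ball onto itself, moves points by at most $Ch^\alpha$, and satisfies $\|T_\xi-\mathrm{id}\|_{C^\alpha}\le Cc_0$. Hence $\beta_\xi=\Phi\circ T_\xi\in\mathcal B$. If $|\xi|_\infty=1$, then $\|\beta_\xi-\beta_{-\xi}\|_\infty\ge ch^\alpha$. For $d\ge2$, $T_\xi$ preserves volume, because it rotates each sphere about $t_i$ rigidly.

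Suppose that we are given $D$ pairs $(m,P)$, with $P$ continuous, and $D+1$ balls. Then some $\xi$ with $|\xi|_\infty=1$ satisfies
$$\int K_m(s)\{P(T_\xi(s))-P(T_{-\xi}(s))\}\,ds=0\quad\text{for all these pairs}. \tag{21}$$
Indeed, the left sides define a continuous odd map from the boundary of $[-1,1]^{D+1}$ to $\mathbb R^D$. It has a zero by the Borsuk–Ulam theorem. This device is familiar from the theory of widths (Pinkus, 1985).

*Proof of Theorem 1(ii), and of (iii) for polynomial $g$.* Impose (21) for all $m$ and for a basis of the trigonometric polynomials of degree at most $k$ in each variable. Then $D=M^d(2k+1)^d$, so we may take $h=c/(Mk)$.

If $g_k$ is a polynomial of degree at most $k$, then $s\mapsto g_k(x^T\Phi(s))$ is such a trigonometric polynomial for every $x$. The regression functions of $\beta_\xi$ and $\beta_{-\xi}$ therefore differ by at most $2E_k(g)$ in norm. They coincide when $g$ is a polynomial of degree $k$. Under the hypothesis of (ii), the divergence is at most 2. ∎

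*Proof of Theorem 2(ii).* We treat the two terms of the rate separately.

*The term $\max(M,\omega)^{-\alpha}$.* Put $h=\kappa/\max(M,\omega)$, with $\kappa$ small, and $q=\lceil r\rceil$. A cube of side at most $1/M$ meets the supports of a bounded number of kernels. Imposing (21) inside it, for all $m$ and all polynomials of degree at most $q$, thus requires a bounded number of balls.

We can therefore choose $n_*\ge c/h$ disjoint cubes of side $Ch\le1/M$, each with its own balls and its own solution $\xi$ of (21). Let $\beta^{(0)}$ use these solutions in all cubes. Let $\beta^{(j)}$ replace $\xi$ by $-\xi$ in cube $j$ only. These elements of $\mathcal B$ are pairwise $ch^\alpha$ apart.

Fix $j$. Let $V_k(s)$ be the function $x\mapsto U_k(x^T\Phi(s))$, viewed as an element of $L^2$ of the ball. Then
$$f_m^{(0)}-f_m^{(j)}=\sum_{k\ge1}a_k\Xi_k,\qquad\Xi_k=\int_{\text{cube }j}K_m(s)\{V_k(T_\xi(s))-V_k(T_{-\xi}(s))\}\,ds.$$
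The $\Xi_k$ are orthogonal by (9).

The map $V_k$ is a trigonometric polynomial of degree at most $k$ in each variable, and $\|V_k(s)\|=1$ on $\mathbb R^d$. By Bernstein's inequality, its derivatives of order $i\le q+1$ have norm at most $Ck^i$. When $kh\le1$, subtract from $V_k$ its Taylor polynomial of degree $q$ at the center of the cube. By (21), this leaves $\Xi_k$ unchanged. Call the result $\bar V_k$, and put $\bar V_k=V_k$ when $kh>1$. With $\phi(t)=\min(t,t^{q+1})$, we have on the cube
$$\|\bar V_k\|+h\|\nabla\bar V_k\|\le C\phi(kh).$$

If $d=1$, the derivative bound gives $\|\Xi_k\|\le CMh^\alpha\phi(kh)$. If $d\ge2$, preservation of volume gives
$$\Xi_k=\int_{\text{cube }j}\{K_m(T_\xi^{-1}(s))-K_m(T_{-\xi}^{-1}(s))\}\bar V_k(s)\,ds,$$
and we use the Lipschitz bound in (C1). In both cases,
$$\|\Xi_k\|\le CM^{1+\nu}h^{\alpha+\nu}\phi(kh).$$
Since $1<r<q+1$, summing (5) over dyadic ranges gives
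$$\sum_ka_k^2\phi(kh)^2\le C\sum_{i\ge0}2^{-2ir}\phi(2^ih)^2\le Ch^{2r}.$$
Only a bounded number of indices $m$ contribute. By (20), the divergence is therefore at most
$$CnM^{2+2\nu}h^{2(\alpha+r+\nu)}=C(\omega h)^{2(\alpha+r+\nu)}\log n\le C\kappa^2\log n.$$
For small $\kappa$, $n_*\ge\omega$, so $\log n_*\ge c\log n$ with $c$ independent of $\kappa$. A sufficiently small $\kappa$ gives $\mathcal R(g)\ge c\max(M,\omega)^{-\alpha}$.

*The term $N^{-1/2}$.* Put $h^\alpha=\kappa N^{-1/2}$, and take $n_*\ge c/h$ disjoint balls. Let $\beta^{(0)}=\Phi$, and let $\beta^{(j)}$ perturb only ball $j$, with $\xi_j=1$. The functions
$$\psi_j(x,s)=g(x^T\beta^{(j)}(s))-g(x^T\Phi(s))$$
have disjoint supports in $s$ and are bounded by $C_4h^\alpha$ for a constant $C_4$. Under every hypothesis, add the individual variation
$$\eta_i(s)=(C_4h^\alpha)^{-1}\sum_jz_{ij}\psi_j(X_i,s),$$
where the $z_{ij}$ are independent standard normal variables. Given $X_i$, each $\varepsilon^*_{im}$ is centered normal with variance at most 2, so (C3) holds.

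Passing from $\beta^{(0)}$ to $\beta^{(j)}$ has the same effect on the data as shifting every $z_{ij}$, $i\le n$, by $C_4h^\alpha$. By the data processing inequality, the divergence is at most $nC_4^2h^{2\alpha}/2\le C\kappa^2\log n$. Again $\log n_*\ge c\log n$, so a small $\kappa$ gives $\mathcal R(g)\ge cN^{-1/2}$. ∎
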